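# Saturation of sums of two piecewise polynomials in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well smooth functions on the unit square can be approximated in $L_p$ by a sum of two piecewise polynomials of even order $k$ (degree $k-1$) on two freely chosen convex partitions with $N$ cells in total. Up to logarithmic factors, the saturation order is $N^{-k/2-1/3}$ if $k\equiv2 \pmod 4$. If $4\mid k$, it is $N^{-k/2}$, as for a single uniform partition. For $k\equiv 2\pmod 4$ we also find the optimal exponent on $W_p^r$ for every integer $r\ge k$. In particular, the exponent $6/5$ obtained by Davydov and Rabarison for two piecewise linear summands is optimal on $W_p^3$. It rises to $4/3$ on $W_p^4$, and further smoothness does not increase it. For two partitions independent of the function we find the saturation exponent for every $k$: it is $k/2$ for even $k$ and $k/2+1/6$ for odd $k$. The lower bounds assume nothing about the cells except convexity.

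## 1 Introduction

Let $\Omega=(0,1)^2$. By a *convex partition* of $\Omega$ we mean a finite family $\Delta$ of disjoint open convex subsets, the *cells*, that cover $\Omega$ up to a null set. Let $\Pi_k$ denote the polynomials of total degree less than $k$, and $S_k(\Delta)$ the functions that agree with an element of $\Pi_k$ on each cell. For a system $\mathcal P=\{\Delta^{(1)},\Delta^{(2)},\dots\}$ of convex partitions, write $|\mathcal P|$ for the total number of cells, and put

$$S_k(\mathcal P)=\sum_\nu S_k(\Delta^{(\nu)}),\qquad E_k(f,\mathcal P)_p=\inf_{s\in S_k(\mathcal P)}\|f-s\|_p,\qquad 1\le p\le\infty .$$

We are mainly interested in the error on the best *pair* of partitions,

$$e_{k,N}(f)_p=\inf\big\{E_k(f,\mathcal P)_p:\ \mathcal P=\{\Delta^{(1)},\Delta^{(2)}\},\ |\mathcal P|\le N\big\},\qquad N\ge3 .$$

In $d$ variables a single uniform partition gives the order $N^{-k/d}$. Anisotropic convex cells improve this to $N^{-2/(d+1)}$ for piecewise constants, see Kochurov [7] for $d=2$ and Davydov [1] in general. Davydov [1] also showed that this is the saturation order, meaning that additional smoothness cannot improve it, and that piecewise linear functions on one convex partition saturate at $N^{-2/d}$. The piecewise constant estimates were extended to wider Sobolev classes in [2]. For higher orders, Mirebeau [8] showed that optimal planar triangulations in general improve only the constant in front of $N^{-k/2}$.

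Davydov and Rabarison [3] found that sums over several partitions overcome the saturation of piecewise linear approximation. In the plane they obtained the order $N^{-6/5}$ on $W^3_p$, with two partitions depending on $f$ or three independent of $f$. They also obtained $N^{-2/3}$ on $W^2_p$ for piecewise constants on two partitions independent of $f$. These are upper bounds, and we know of no published saturation theorem for sums on arbitrary convex partitions. The difficulty is that the summands may be large and cancel each other, so that neither need approximate anything on its own cells.

In this paper we prove such theorems for two partitions of the square. The saturation exponents are as follows (Theorems 1, 2 and 4).

| | $k$ odd | $k\equiv2\pmod 4$ | $k\equiv0\pmod4$ |
|---|---|---|---|
| pair depending on $f$ | not determined here | $k/2+1/3$ | $k/2$ |
| pair independent of $f$ | $k/2+1/6$ | $k/2$ | $k/2$ |

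An entry $\sigma$ means that the order $N^{-\sigma}$ is attained for all sufficiently smooth $f$, and that even on polynomials it can be improved by at most a power of $\log N$.

For $k\equiv2\pmod4$ and integers $k\le r\le 3k/2+1$, we further show that the optimal exponent on the unit ball of $W^r_p$ is $r(k+2)/(2r+4)$ (Theorem 3). Thus, in the plane, both exponents obtained in [3] for pairs are optimal in their respective settings, and the three fixed partitions used there cannot be reduced to two. We also find, for each $k\ge2$, the least number of partitions needed to exceed the exponent $k/2$ (Corollary 1). For example, two suffice for linear and quadratic pieces, whereas cubic pieces need three.

The dependence on $k$ modulo $4$ has a simple source. By [8, Proposition 2.1], a binary form of degree $k$ can be approximated arbitrarily well on a suitably shaped triangle of unit area exactly when it has a linear factor of multiplicity greater than $k/2$. Of the monomials of degree $k=2m$, only $x^my^m$ has no such factor. If $m$ is odd, a rotation removes this monomial. If $m$ is even, it occurs in $(x^2+y^2)^m$ in every linear coordinate system.

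Our upper bounds use the slicing construction of [3], and distribute monomials between anisotropic partitions in the spirit of the sparse grid combination technique [6]. The main work is in the lower bounds. We show that any two convex partitions contain an almost rectangular grid of segments, along which the two summands can be separated in a stable way. Testing sums of two functions on finite configurations is an idea that goes back to Diliberto and Straus [5], and the parameter count in Theorem 3 is of the kind used by Warren [9].

Section 2 contains the algorithms and upper bounds, and Section 3 the tools for arbitrary partitions. Lower bounds for free and fixed pairs are proved in Sections 4 and 5. Section 6 gives upper bounds in higher dimensions, where we do not prove matching lower bounds.

We write $|f|_{W^r_p}$ and $\|f\|_{W^r_p}$ for the Sobolev seminorm and norm, and $c,C$ for positive constants. If $\omega$ is a cube of side $h$ and $f\in W^r_p(\omega)$, the Bramble–Hilbert lemma [4] gives $g\in\Pi_r$ with

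$$|f-g|_{W^j_p(\omega)}\le Ch^{r-j}|f|_{W^r_p(\omega)},\qquad j=0,\dots,r. \tag{1}$$

By John's theorem, a bounded convex domain $\omega\subset\mathbb R^2$ lies between an ellipse and its concentric double. Hence, by the equivalence of norms in finite dimensions,

$$\|g\|_{L_\infty(\omega)}\le C|\omega|^{-1}\|g\|_{L_1(\omega)} \tag{2}$$

for every polynomial $g$, where $C$ depends only on the degree. We also need an elementary selection lemma.

**Lemma 1.** *Let $Y$ be a measurable subset of an interval $I$ with $|Y|\ge\rho|I|>0$, and let $t\in\mathbb N$. Then some interval $J\subset I$ with $|J|\ge\rho^{\log_2(4t)}|I|$ contains $t$ points of $Y$ at mutual distances at least $|J|/(4t)$.*

*Proof.* Start with $J=I$ and cut $J$ into $4t$ equal parts. If $Y$ meets at least $2t$ of them, take a point from every second part that it meets. Otherwise $Y$ is at least twice as dense in one of the parts as in $J$, and we replace $J$ by that part. This can happen at most $\log_2(1/\rho)$ times. □

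## 2 Sums of piecewise polynomials on sliced squares

Throughout the paper $n=\lfloor k/2\rfloor+1$, and $m=k/2$ if $k$ is even.

**Algorithm 1.** *Let $k\equiv2\pmod4$ and $f\in W^k_1(\Omega)$. Divide $\Omega$ into $M^2$ equal squares. On each square $\omega$ choose orthonormal vectors $u,v$ with*
$$\int_\omega\partial_u^m\partial_v^mf=0 .$$
*Cut $\omega$ into $N_2$ slices of equal width parallel to $u$ to obtain the cells of $\Delta^{(1)}$, and likewise parallel to $v$ to obtain those of $\Delta^{(2)}$.*

The vectors exist because $m$ is odd, so that turning the frame continuously from $(u,v)$ to $(v,-u)$ reverses the sign of the integral. For $k=2$ this is the planar case of [3, Algorithm 3].

**Algorithm 2.** *Let $k\ge1$. Form $\Delta^{(1)},\Delta^{(2)}$ as in Algorithm 1, with $u,v$ the coordinate vectors. If $k$ is even, add a third partition by cutting each square into $N_2$ slices of equal width parallel to the line $x+y=0$.*

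These partitions do not depend on $f$. For $k=1,2$ they are those of [3, Algorithms 2 and 4].

**Theorem 1.** *Let $r$ be an integer with $k\le r\le k+n$, and let $f\in W^r_p(\Omega)$, $1\le p\le\infty$. Generate $\mathcal P$ by Algorithm 1 (if $k\equiv2\pmod 4$) or by Algorithm 2, with $N_2=\lceil M^{(r-k)/n}\rceil$. Then*

$$E_k(f,\mathcal P)_p\le C|\mathcal P|^{-rn/(2n+r-k)}\|f\|_{W^r_p(\Omega)}, \tag{3}$$

*where $C$ depends only on $k$. For $r=k+n$ the exponent equals $k/2+1/3$ if $k$ is even and $k/2+1/6$ if $k$ is odd.*

*Proof.* Put $h=1/M$, so that $h\le1/N_2$. On a square $\omega$ take $g$ from (1), and write $g=\sum g_{ab}x^ay^b$ in coordinates along $u,v$ with origin at the centre of $\omega$. By (1) and (2), $|g_{ab}|\le C\mu_\omega$, where $\mu_\omega=|\omega|^{-1/p}\|f\|_{W^r_p(\omega)}$.

Consider $x^ay^b$ with $a+b\ge k$ on a slice $|y-y_0|\le Ch/N_2$. Expand it in powers of $x$ and $y-y_0$, and keep the terms of degree less than $k$. Every discarded term contains $y-y_0$ at least to the power $(k-a)_+$. The uniform error is therefore at most
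$$Ch^{a+b}N_2^{-(k-a)_+}\le Ch^kN_2^{-b}.$$
Using the better of the two partitions, we approximate $x^ay^b$ within $Ch^kN_2^{-\max(a,b)}$. Here $\max(a,b)\ge n$, except when $k$ is even and $a=b=m$.

In Algorithm 1, the mean of $\partial_u^m\partial_v^mg$ over $\omega$ is $O(h^{r-k}\mu_\omega)$ by (1). Hence $|g_{mm}|\le C(h+h^{r-k})\mu_\omega$, and the exceptional term contributes at most $C(h^kN_2^{-n}+h^r)\mu_\omega$. In Algorithm 2 we first remove this term by subtracting a multiple of $(x+y)^k$. The third partition approximates $(x+y)^k$ within $Ch^kN_2^{-k}\le Ch^kN_2^{-n}$.

In all cases the $L_p(\omega)$-error is at most $C(h^r+h^kN_2^{-n})\|f\|_{W^r_p(\omega)}\le Ch^r\|f\|_{W^r_p(\omega)}$. Taking the $\ell_p$-norm over the squares and using $|\mathcal P|\le CM^{2+(r-k)/n}$ gives (3). □

## 3 Sums of piecewise polynomials on arbitrary convex partitions

Fix an integer $t\ge k+3$ and small numbers $\tau,\kappa>0$. A *grid* consists of $t$ *rows* $y=y_i+\theta_ix$ and $t$ *columns* $x=x_j+\theta_j'y$ with the following properties. The numbers $y_i$ lie in $[-2,2]$ at mutual distances at least $1/(5t)$, and so do the $x_j$. Moreover,
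$$\theta_1=\theta_1'=0,\qquad \theta:=\max_i|\theta_i|\le\tau,\qquad\theta':=\max_j|\theta'_j|\le\tau .$$
Row $i$ meets column $j$ at a point $p_{ij}=(x_j,y_i)+O(\theta+\theta')$.

**Lemma 2.** *There is $C_0=C_0(t,\tau,\kappa)$ such that the following holds with $L=C_0(\log N)^{C_0}$. Let $\mathcal P$ be a pair of convex partitions with $|\mathcal P|\le N$, and let $W\ge0$ be an integrable Borel function on $\Omega$. Then there are a grid, cells $\omega_i\in\Delta^{(1)}$ and $\omega_j'\in\Delta^{(2)}$ (not necessarily distinct), and an invertible affine map*
$$\Phi(x,y)=z_0+xAu+yBv,\qquad |u|=|v|=1,\quad A,B>0,$$
*such that*

(a) $|z_0|,A,B\le\kappa$ *and* $Z:=LNAB\ge1$;

(b) $\psi:=\theta B/A\le\tau$ *and* $\psi':=\theta'A/B\le\tau$;

(c) $\Phi\big(p_{ij}+[-1/Z,1/Z]^2\big)\subset\omega_i\cap\omega_j'$ *for all* $i,j$;

(d) $W(\Phi(p_{ij}))\le L\|W\|_1$ *for all* $i,j$.

*Proof.* Let $\gamma>0$ be sufficiently small in terms of $t$ and $\tau$. In this proof $c,C$ may depend on $t,\tau,\kappa,\gamma$, while the constants in $O(\gamma)$ are absolute.

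*Step 1: lengths and directions.* Intersect all cells with $\Omega_0=(0,\kappa/2)^2$, and discard those of area less than $|\Omega_0|/(10N)$. Let $z_\omega$ be the centre of the John ellipse of a remaining cell $\omega$, and call $z_\omega+\frac{19}{20}(\omega-z_\omega)$ its *core*. By convexity, $z+\frac1{20}(\omega-z_\omega)\subset\omega$ for every $z$ in the core. The major axis of the ellipse therefore provides a unit vector $u_\omega$ and a dyadic length $a_\omega\in[cN^{-1/2},\kappa]$ such that

$$z+\alpha u_\omega+w\in\omega\qquad\text{for $z$ in the core},\quad|\alpha|\le a_\omega,\quad|w|\le \frac{c}{Na_\omega}. \tag{4}$$

After halving $c$, this remains true if $u_\omega$ is turned by a sufficiently small multiple of $1/N$. We may thus assume that the polar angles of the $u_\omega$ are even multiples of $\pi/K$ in the first partition and odd multiples in the second, where $K\le CN$ is an even integer.

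The points that lie in a core of each partition cover at least half of $\Omega_0$. Such a point $z$ has two lengths, two directions $u(z),v(z)$, and a signed angle $\varphi(z)\in(-\pi/2,\pi/2]$ between the corresponding lines, with $|\varphi(z)|\ge\pi/K$. Classify the points by the two lengths, the sign of $\varphi$, and $\lfloor\log_{1+\gamma}|\varphi|\rfloor$. Some class $G_0$, with lengths $a$ and $b$, has measure at least $c(\log N)^{-3}$.

For $|\alpha|\le a$ the map $z\mapsto z+\alpha u(z)$ is injective and measure preserving on $G_0$, since it is a translation within each cell. By Fubini's theorem and Markov's inequality, there is a set $G\subset G_0$ with $|G|\ge|G_0|/2$ on which

$$\frac1{2a}\int_{-a}^aW(z+\alpha u(z))\,d\alpha\le C(\log N)^3\|W\|_1 . \tag{5}$$

*Step 2: a base point.* Put $\rho=|G|/(4|\Omega_0|)$. For each cell $\omega$ of the first partition, cut all lines parallel to $u_\omega$ into intervals of length $\gamma a$. The intervals meeting $G\cap\omega$ lie in $\omega$ by (4). Those in which $G$ has density less than $\rho$ therefore carry, over all cells, at most $\rho|\Omega_0|=|G|/4$ of the measure of $G$. The same applies to the second partition. Hence there is $z_*\in G$, with directions $u_*,v_*$, such that the sets
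$$X=\{|\alpha|\le\gamma a:\ z_*+\alpha u_*\in G\},\qquad Y=\{|\beta|\le\gamma b:\ z_*+\beta v_*\in G\}$$
satisfy $|X|\ge\rho\gamma a$ and $|Y|\ge\rho\gamma b$. We use the coordinates $z=z_*+\alpha u_*+\beta v_*$.

*Step 3: two families of segments.* Let $\beta_0\in Y$ and $z=z_*+\beta_0v_*$. Then $v(z)=v_*$ by (4). Writing $\varphi=\varphi(z)$ and $\varphi_*=\varphi(z_*)$, we have $|\varphi-\varphi_*|\le\gamma|\varphi_*|$. Up to signs, the coordinates of $u(z)$ in the basis $u_*,v_*$ are $\sin\varphi/\sin\varphi_*$ and $\sin(\varphi_*-\varphi)/\sin\varphi_*$. Thus
$$u(z)=\pm(1+O(\gamma))\big(u_*+\mu(\beta_0)v_*\big),\qquad\mu(\beta_0)=O(\gamma),\qquad\mu(0)=0 .$$
By (4), the *row segment* $\{\beta=\beta_0+\mu(\beta_0)\alpha,\ |\alpha|\le a/2\}$ lies in a cell of the first partition, together with its $c/(Na)$-neighbourhood. Two row segments either lie in different cells or are parallel, so they do not meet. It follows that

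$$|\mu(\beta_0)-\mu(\beta_1)|\le2|\beta_0-\beta_1|/a,\qquad\beta_0,\beta_1\in Y. \tag{6}$$

In the same way we obtain *column segments* $\{\alpha=\alpha_0+\mu'(\alpha_0)\beta,\ |\beta|\le b/2\}$ for $\alpha_0\in X$.

In the variables $\alpha/a,\beta/b$, all these segments have offsets at most $\gamma$ and slopes at most $2\gamma$. Every row segment thus meets every column segment, at a point with $|\alpha|\le2\gamma a$ and $|\beta|\le2\gamma b$. By the analogue of (6) for $\mu'$, the columns with offsets $\alpha_0,\alpha_1$ meet a given row at points whose $\alpha$-coordinates differ by at least $|\alpha_0-\alpha_1|/2$.

*Step 4: selection.* Apply Lemma 1 to $Y$. It gives points $\beta_1,\dots,\beta_t$ in an interval of length $B_0$, where $cb(\log N)^{-C}\le B_0\le2\gamma b$.

Remove from $X$ every offset whose column meets one of these $t$ rows at a point where $W>C(\log N)^6\|W\|_1$. If $C$ is large, then (5), Markov's inequality and the last statement of Step 3 show that at most half of the measure of $X$ is removed. Applied to the rest, Lemma 1 gives $\alpha_1,\dots,\alpha_t$ in an interval of length $A_0$, where $ca(\log N)^{-C}\le A_0\le2\gamma a$. This proves (d) for the crossings of the selected segments.

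*Step 5: normalisation.* Write $\mu_i=\mu(\beta_i)$ and $\mu_j'=\mu'(\alpha_j)$. Let $z_0$ be the crossing of the first row and the first column, and let $\alpha^*$ be its $\alpha$-coordinate. Define $\Phi$ by
$$Au=A_0(u_*+\mu_1v_*),\qquad Bv=B_0(v_*+\mu_1'u_*).$$
Then $A/A_0$ and $B/B_0$ are $1+O(\gamma)$. The preimage of the $i$-th row lies on the line $y=y_i+\theta_ix$, where
$$y_i=\frac{\beta_i-\beta_1+(\mu_i-\mu_1)\alpha^*}{(1-\mu_i\mu_1')B_0},\qquad\theta_i=\frac{(\mu_i-\mu_1)A_0}{(1-\mu_i\mu_1')B_0}.$$
The difference $\mu_i-\mu_1$ is $O(\gamma)$, and by (6) its modulus is at most $2B_0/a$. Hence
$$y_i=(\beta_i-\beta_1)/B_0+O(\gamma),\qquad\theta_i=O(\gamma)\min(1,A/B).$$
The columns are treated alike. For small $\gamma$ we obtain a grid satisfying (b). Since $ab\ge c/N$, (a) holds for large $C_0$.

Finally, if $|x|,|y|\le1/Z$, then $\Phi(p_{ij}+(x,y))$ differs from the point $\Phi(p_{ij}+x(1,\theta_i))$ of the $i$-th row segment by at most $2B/Z=2/(LNA)$. For large $C_0$ this is less than $c/(Na)$. The same argument for the columns completes the proof of (c). □

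Until the end of Section 5, the constants $c,C$ in proofs depend only on $k$ and $t$. In particular they do not depend on $\tau$ and $\kappa$, which will be chosen small in terms of $k$ and $t$.

Given a grid, put $\eta_i=y-y_i-\theta_ix$ and $\xi_j=x-x_j-\theta_j'y$. For an array $G=(G_{ij})$ of polynomials and $0\le q,q'\le k$, define
$$\|G\|_{q,q'}=\max_{i,j}\ \max_{b\le q,\ a\le q'}\Big\{\big|(\partial_y+\theta_j'\partial_x)^bG_{ij}(p_{ij})\big|,\ \big|(\partial_x+\theta_i\partial_y)^aG_{ij}(p_{ij})\big|\Big\}.$$
For families $P=(P_i)$, $Q=(Q_j)$ and a single polynomial $h$, we write $h-P-Q$ for the array $(h-P_i-Q_j)$. We use the following coefficient seminorms:

- $|h|$ is the largest modulus of a coefficient of $h$;
- $|P|_q$ is the largest modulus of a coefficient of $x^a\eta_i^b$ with $b\le q$ in any $P_i$;
- $|Q|_{q'}$ is the largest modulus of a coefficient of $\xi_j^ay^b$ with $a\le q'$ in any $Q_j$.

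The remaining coefficients of $P_i$ and $Q_j$ have no effect on $\|h-P-Q\|_{q,q'}$.

The next lemma limits the cancellation between the two summands.

**Lemma 3.** *Let $\tau$ be sufficiently small, and let $P_i,Q_j\in\Pi_k$.*

(i) *Suppose that $q+q'\ge k-1$, and that $h$ is a combination of monomials $x^ay^b$ with $a\ge k-q$, $b\ge k-q'$ and $k\le a+b\le k+2$. Then for some $R\in\Pi_k$,*
$$|h|+|P-R|_q+|Q+R|_{q'}\le C\|h-P-Q\|_{q,q'} .$$

(ii) *Let $k=2m$, and allow $P_i$ to contain an additional term $\nu_ix^m\eta_i^m$, where $\nu_1=0$. Then for some $R\in\Pi_k$,*
$$|P-R|_m+|Q+R|_{m-1}\le C\|P+Q\|_{m,m-1}.$$

(iii) *Let $k=2m$, and let $h$ be a multiple of $x^{m+1}y^{m+1}$. Then*
$$|h|\le C\|h-P-Q\|_{m-1,m-1}+C(\theta+\theta')\big(|P|_{m-1}+|Q|_{m-1}\big).$$

*Proof.* First assume $\theta=\theta'=0$. Let $h$ be as in (i), for the moment with no condition on $q+q'$, and put $\varrho=\|h-P-Q\|_{q,q'}$. We write $\approx$ between polynomials whose coefficients differ by $O(\varrho)$. Let $\ell_i$ and $\ell_j'$ be the Lagrange bases for the nodes $y_i$ and $x_j$. Their coefficients are bounded because the nodes are separated. Set
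$$H(x,y)=\sum_i\ell_i(y)P_i(x,y_i),\qquad K(x,y)=\sum_j\ell'_j(x)Q_j(x_j,y).$$
The polynomial $h-H-K$ has degree less than $t$ in each variable and is $O(\varrho)$ at the nodes. Hence $h\approx H+K$. Since $K(x_j,\cdot)=Q_j(x_j,\cdot)$, we get $\partial_y^b(H-P_i)(x_j,y_i)=O(\varrho)$ for $b\le q$. Interpolating in $x$ gives

$$\partial_y^bH(\cdot,y_i)\approx\partial_y^bP_i(\cdot,y_i),\qquad b\le q. \tag{7}$$

The right-hand side has degree less than $k-b$. Write $H=\sum_a x^aH_a(y)$. For $a\ge k-q$, (7) with $b=(k-a)_+$ shows that $H_a^{(b)}$ is $O(\varrho)$ at every $y_i$, so $H_a^{(b)}\approx0$.

Thus, up to $O(\varrho)$, all monomials of degree at least $k$ in $H$ have $a<k-q$. By symmetry, those in $K$ have $b<k-q'$. None of them occurs in $h$, so $h\approx0$. This proves (iii) in the present case.

If $q+q'\ge k-1$, no monomial of degree at least $k$ has both $a<k-q$ and $b<k-q'$. Hence $H\approx R\approx-K$, where $R$ is the part of $H$ of degree less than $k$. Now (7) and its counterpart for $K$ give (i).

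For (ii), let $\varrho=\|P+Q\|_{m,m-1}$. The additional terms affect neither $H$ nor $\|\cdot\|_{m-1,m-1}$. The argument above with $h=0$ and $q=q'=m-1$ therefore gives $H\approx R+\nu x^my^m\approx-K$ for some number $\nu$. Relation (7) also holds for $b=m$, and comparing the coefficients of $x^m$ gives $\nu=\nu_i+O(\varrho)$. Since $\nu_1=0$, we have $\nu=O(\varrho)$, and we conclude as before.

Now consider a general grid. Replace all slopes by zero, keeping the coefficients of $P_i$ and $Q_j$ in the bases $x^a\eta_i^b$ and $\xi_j^ay^b$. This changes $\varrho=\|h-P-Q\|_{q,q'}$ by at most $C(\theta+\theta')S$, where $S=|h|+|P|_q+|Q|_{q'}$. Assertion (iii) follows after absorbing $C(\theta+\theta')|h|$.

In (i) and (ii), first replace $(P,Q)$ by a pair $(P-R,Q+R)$, $R\in\Pi_k$, that minimises $S$. The case of zero slopes provides $R_1\in\Pi_k$ with $|R_1|\le CS$ for which the left-hand side, computed with zero slopes, is at most $C(\varrho+\tau S)$. The coefficients of $R_1$ in the two systems of bases differ by $O(\tau S)$. Minimality now gives $S\le C(\varrho+\tau S)$, and hence $S\le C\varrho$. □

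To apply these lemmas, let $F$ be a polynomial of degree at most $k+2$, and suppose that $\|F-s\|_1\le\varepsilon$ for some $s=s_1+s_2\in S_k(\mathcal P)$. On each intersection of a cell of $\Delta^{(1)}$ with a cell of $\Delta^{(2)}$, let $W_F$ equal the supremum of $|F-s|$ over that intersection. By (2), $\|W_F\|_1\le C\varepsilon$.

Apply Lemma 2 with any $W\ge W_F$ such that $\|W\|_1\le C\varepsilon$. Let $P_i$ and $Q_j$ be the polynomial pieces of $s_1$ on $\omega_i$ and of $s_2$ on $\omega'_j$, composed with $\Phi$, and put
$$g=F\circ\Phi=\sum g_{ab}x^ay^b,\qquad g_{ab}=\frac{A^aB^b}{a!\,b!}\,\partial_u^a\partial_v^bF(z_0).$$
By (c) and (d), the polynomial $g-P_i-Q_j$ is bounded by $CL\varepsilon$ on a square of side $2/Z$ centred at $p_{ij}$. Scaling gives

$$\|g-P-Q\|_{q,q'}\le CL\varepsilon Z^{\max(q,q')},\qquad0\le q,q'\le k. \tag{8}$$

**Lemma 4.** *Let $F$ have degree at most $k+2$ and coefficients bounded by $C$, and assume (8) with $\tau$ sufficiently small. Let $0\le a_0,b_0\le k$. Suppose that either $a_0+b_0=k$, or $a_0+b_0=k+1$ and $g$ has no terms of degree $k$. Then*
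$$|\partial_u^{a_0}\partial_v^{b_0}F(z_0)|\le C\Big(\frac{L\varepsilon Z^{k-\min(a_0,b_0)}}{A^{a_0}B^{b_0}}+\psi+\psi'\Big).$$

*Proof.* Put $q=k-a_0$ and $q'=k-b_0$. We use the expansion

$$x^ay^b=\sum_{l+e\le b}\frac{b!}{l!\,e!\,(b-l-e)!}\,y_i^{\,b-l-e}\,\theta_i^{\,l}\,x^{a+l}\eta_i^{\,e}. \tag{9}$$

Its terms with $a+l+e<k$ can be absorbed into $P_i$, and those with $e>q$ do not affect $\|\cdot\|_{q,q'}$. All other terms have $l\ge a_0-a$.

Consider a term $g_{ab}x^ay^b$ of degree at least $k$ with $a<a_0$. By hypothesis $a+b\ge a_0+b_0$. After changing the $P_i$, we can remove this term at the cost of
$$CA^aB^b\theta^{a_0-a}=CA^{a_0}B^{a+b-a_0}\psi^{a_0-a}\le C\psi A^{a_0}B^{b_0}$$
in the seminorm. Terms with $b<b_0$ are removed in the same way using the columns, and terms of degree less than $k$ are absorbed at no cost. What remains of $g$ is a polynomial $h$ as in Lemma 3(i), which gives the required bound for $g_{a_0b_0}$. □

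## 4 Sums of two piecewise polynomials of even order

**Theorem 2.** *Let $k$ be even and $1\le p\le\infty$. Put*
$$(\sigma,r)=\begin{cases}(k/2,\ k),&k\equiv0\pmod4,\\ (k/2+1/3,\ 3k/2+1),&k\equiv2\pmod4.\end{cases}$$
*Then $e_{k,N}(f)_p\le CN^{-\sigma}\|f\|_{W^r_p(\Omega)}$ for all $f\in W^r_p(\Omega)$, whereas the polynomial $F(z)=|z|^k+|z|^{k+2}$ satisfies*

$$e_{k,N}(F)_p\ge cN^{-\sigma}(\log N)^{-C},\qquad N\ge3. \tag{10}$$

*The constants depend only on $k$.*

*Proof.* The upper bound follows from (1) on a uniform partition if $4\mid k$, and from Theorem 1 otherwise. It suffices to prove (10) for $p=1$. Let $\|F-s\|_1\le\varepsilon$, take $t=k+3$, and choose a grid satisfying (8).

The function $|z|^{2l}$ is a positive multiple of $\int_{|w|=1}(z\cdot w)^{2l}\,dw$. For even $a,b$, the constant $\partial_u^a\partial_v^b|z|^{a+b}$ is therefore a positive multiple of $\int_{|w|=1}(u\cdot w)^a(v\cdot w)^b\,dw$. By compactness it is bounded away from zero over all unit vectors $u,v$. Since $|z_0|\le\kappa$, we obtain for small $\kappa$

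$$\begin{aligned}\partial_u^a\partial_v^bF(z_0)&\ge c&&\text{if $a,b$ are even and }a+b\in\{k,k+2\},\\ |\partial_u^a\partial_v^bF(z_0)|&\le C\kappa&&\text{if }a+b=k+1 .\end{aligned} \tag{11}$$

Put $\delta=L\varepsilon Z^m(AB)^{-m}=L^{m+1}\varepsilon N^m$. Lemma 4 gives

$$|\partial_u^m\partial_v^mF(z_0)|\le C(\delta+\psi+\psi'). \tag{12}$$

If $m$ is even, then (11), (12) and $\psi,\psi'\le\tau$ imply $\delta\ge c$ for small $\tau$. This is (10).

Now let $m$ be odd. By symmetry we may assume $A\ge B$. Lemma 4 with $(a_0,b_0)=(m+1,m-1)$ and (11) give

$$\delta Z\ge cA/B,\qquad\text{that is,}\qquad\delta LNB^2\ge c. \tag{13}$$

We shall prove that $\delta>\kappa B$ if $\tau$ and $\kappa$ are small. Together with (13) this gives $\delta^3\ge c\kappa^2/(LN)$, and hence (10).

Suppose that $\delta\le\kappa B$. The plan is to show that the slopes of the grid are then so small that the term $x^{m+1}y^{m+1}$ cannot be approximated. Divide $g,P,Q$ by $(AB)^m$, keeping the notation. By (8) and (13),

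$$\|g-P-Q\|_{m,m}\le C\kappa B,\qquad\|g-P-Q\|_{m-1,m-1}\le C\delta/Z\le C\kappa^2AB. \tag{14}$$

Since $g$ has degree $k+2$, we can write $g=g^{(1)}+g^{(2)}+h$, where

- $h=g_{m+1,m+1}x^{m+1}y^{m+1}$;
- $g^{(2)}$ consists of the terms of degree at least $k$ with $b\le m$;
- $g^{(1)}$ consists of the terms of degree less than $k$ and those with $a\le m<b$.

By (11), $cAB\le|h|\le CAB$ and $g_{m-1,m+1}\ge cB/A$. Also, since $B\le\kappa$, the terms of $g^{(1)}$ satisfy
$$|g_{ab}|\,\theta^{m-a}\le\begin{cases}C\psi^{m-a},&a+b=k\quad(\text{so that }a\le m-1),\\ C\kappa B,&a+b>k.\end{cases}$$

Expand $g^{(1)}$ by (9), and consider the resulting terms of degree at least $k$. Those with $e\le m-1$ have $l\ge m+1-a$, so their coefficients are $O(\theta(\psi+\kappa B))$. Those with $e=m$ have $l\ge m-a$, and their coefficients are $O(\psi^2+\kappa B)$, except for the single term arising from $x^{m-1}y^{m+1}$. Hence
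$$g^{(1)}=P_i^0+\nu_ix^m\eta_i^m+T_i,\qquad P_i^0\in\Pi_k,\qquad\nu_i=(m+1)g_{m-1,m+1}\theta_i,$$
where $\nu_1=0$, $\max_i|\nu_i|\ge c\psi$, and

$$|T|_m\le C(\tau\psi+\kappa B),\qquad|T|_{m-1}\le C\theta(\psi+\kappa B). \tag{15}$$

Expand $g^{(2)}$ in the same way along the columns. It includes the term $g_{mm}x^my^m$, whose coefficient is bounded by (12). We obtain $g^{(2)}=Q_j^0+T_j'$ with $Q_j^0\in\Pi_k$ and

$$|T'|_{m-1}\le C\theta'(\psi'+\kappa A+|g_{mm}|)\le C\theta'(\psi+\psi'+\kappa A). \tag{16}$$

Set $\tilde P_i=P_i-P_i^0-\nu_ix^m\eta_i^m$ and $\tilde Q_j=Q_j-Q_j^0$. Then

$$h-\tilde P-\tilde Q=(g-P-Q)-T-T'. \tag{17}$$

Apply Lemma 3(ii) to $\tilde P,\tilde Q$, using (14)–(17) and $|h|\le C\kappa B$. Replace $(\tilde P,\tilde Q)$ by $(\tilde P-R,\tilde Q+R)$, which affects neither (17) nor the coefficients $-\nu_i$. With $S=|\tilde P|_m+|\tilde Q|_{m-1}$ we get

$$c\psi\le S\le C\big(\kappa B+\tau\psi+\theta'(\psi+\psi'+\kappa A)\big). \tag{18}$$

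As $\delta\le\kappa\min(A,B)$, the same derivation applies with rows and columns interchanged. It gives
$$c\psi'\le C\big(\kappa A+\tau\psi'+\theta(\psi+\psi'+\kappa B)\big).$$
Adding the two inequalities and using $\theta,\theta'\le\tau$, we find $\psi+\psi'\le C\kappa A$ for small $\tau$. Thus $\theta'=\psi'B/A\le C\kappa B$. Substituting this in (18) yields $\psi+S\le C\kappa B$, and so $\theta=\psi A/B\le C\kappa A$.

By (15) and (16), both $|T|_{m-1}$ and $|T'|_{m-1}$ are now at most $C\kappa^2AB$. We apply Lemma 3(iii) to (17). This is permitted because the terms $x^m\eta_i^m$ affect none of the seminorms in (iii). In view of (14),
$$cAB\le|h|\le C\kappa^2AB+C(\theta+\theta')S\le C\kappa^2AB .$$
For small $\kappa$ this is a contradiction. □

The exponents of Theorem 1 are also optimal below the saturation threshold.

**Theorem 3.** *Let $k\equiv2\pmod4$ and $1\le p\le\infty$, and let $r$ be an integer with $k\le r\le3k/2+1$. Put $\sigma=r(k+2)/(2r+4)$. Then*
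$$N^{-\sigma-o(1)}\le\sup_{\|f\|_{W^r_p(\Omega)}\le1}e_{k,N}(f)_p\le CN^{-\sigma},\qquad N\to\infty .$$
*In particular, for $k=2$ and $r=3$ the exponent $6/5$ cannot be increased.*

*Proof.* The upper bound is (3). For the lower bound fix $\zeta>0$, and put $\lambda=N^{(\sigma+\zeta)/r}$ and $\varepsilon_0=N^{-\sigma-2\zeta}$. Choose $t\ge k+3$ so large that

$$\zeta t^2>(\sigma+2\zeta)D,\qquad D:=6+(2k+4)t. \tag{19}$$

Let $\Psi$ be a smooth function supported in $(-1,1)^2$ and equal to $1$ on $[-\frac12,\frac12]^2$. Let $X_\mu$, $\mu\in\mathbb Z^2$, be independent random variables, uniformly distributed on $[0,1]$. With $F$ as in Theorem 2, define
$$f(z)=F(z)+\lambda^{-r}\sum_\mu X_\mu\Psi(\lambda z-\mu).$$
Then $\|f\|_{W^r_\infty(\Omega)}\le C$. It suffices to show that for all large $N$ some realisation satisfies $e_{k,N}(f)_1\ge\varepsilon_0$.

Suppose that $\|f-s\|_1<\varepsilon_0$ for a sum $s$ on a pair with at most $N$ cells. Then $\|F-s\|_1\le\varepsilon:=CN^{-\sigma-\zeta}$. Apply Lemma 2 with $W=W_F+N^\zeta|f-s|$. We obtain (8), and hence (12) and (13), together with

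$$|f(z_{ij})-s(z_{ij})|\le CL\varepsilon_0,\qquad z_{ij}:=\Phi(p_{ij}). \tag{20}$$

Since $\sigma\ge m$, we have $\delta\to0$. For small $\tau,\kappa$ and large $N$, (12) gives $\big|\partial_u^m\partial_v^m|z|^k\big|\le k!/2$. The left-hand side equals $k!$ when $v=\pm u$, so $|\det(u,v)|\ge c$. Moreover, (13) and the identity $\sigma(1+2/r)=m+1$ give
$$\lambda^2\min(A,B)^2\ge cL^{-m-2}N^{\zeta(1+2/r)}\to\infty .$$
The points $z_{ij}$ are therefore at mutual distances at least $10/\lambda$ for large $N$.

By (8), $\|P+Q\|_{m,m}\le C$. Lemma 3(i) with $h=0$ allows us to assume $|P|_m+|Q|_m\le C$. Hence the points $z_{ij}$ and the values $s(z_{ij})=P_i(p_{ij})+Q_j(p_{ij})$ are uniformly Lipschitz functions of $D$ bounded parameters. There are six for $\Phi$, $4t$ for the grid, and $k$ for the restriction of each $P_i$ and $Q_j$ to its own line.

Consider all parameter vectors within these bounds whose points lie in $\Omega$ and are $10/\lambda$-separated. This set does not depend on $f$, and contains an $\varepsilon_0$-net with at most $(C/\varepsilon_0)^D$ elements. Since $f$ is uniformly Lipschitz, (20) holds with a larger constant for the points and values given by some element of the net.

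For a fixed element, the $t^2$ random variables $f(z_{ij})$ are independent and have densities at most $\lambda^r$. The probability that (20) holds for some element is thus at most
$$(CN^{\sigma+2\zeta})^D\,(CLN^{-\zeta})^{t^2},$$
which tends to zero by (19). □

For $r>3k/2+1$ the optimal exponent remains $k/2+1/3$ by Theorem 2.

## 5 Sums of piecewise polynomials on fixed partitions

A pair chosen independently of $f$ must approximate all polynomials at once. This allows us to choose the test polynomial after the grid.

**Theorem 4.** *Let $k\ge1$ and $1\le p\le\infty$. Put $\sigma=k/2$ for even $k$ and $\sigma=k/2+1/6$ for odd $k$. For each $N\ge3$ there is a pair $\mathcal P$ with $|\mathcal P|\le N$ such that $E_k(f,\mathcal P)_p\le CN^{-\sigma}\|f\|_{W^{k+n}_p(\Omega)}$ for all $f\in W_p^{k+n}(\Omega)$. Conversely, every pair of convex partitions with $|\mathcal P|\le N$ satisfies*

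$$\max_{k\le a+b\le k+1}E_k(x^ay^b,\mathcal P)_p\ge cN^{-\sigma}(\log N)^{-C}. \tag{21}$$

*The constants depend only on $k$.*

*Proof.* The upper bound follows from (1) for even $k$, and from Theorem 1 with Algorithm 2 for odd $k$.

Let $\varepsilon$ be the left-hand side of (21) for $p=1$. Apply Lemma 2 with $t=k+3$, taking for $W$ the sum of the functions $W_F$ that belong to these monomials and their best approximations. By linearity, (8) holds on this one grid, with suitable $P$ and $Q$, for every $F$ of degree at most $k+1$ with bounded coefficients.

Choose a unit vector $w$ with $|w\cdot u|,|w\cdot v|\ge1/\sqrt2$, and apply Lemma 4 to $F(z)=(w\cdot(z-z_0))^{a_0+b_0}$. For small $\tau$ we obtain
$$L\varepsilon Z^{k-\min(a_0,b_0)}\ge cA^{a_0}B^{b_0}.$$
If $k=2m$, the choice $(a_0,b_0)=(m,m)$ gives $L^{m+1}\varepsilon N^m\ge c$. If $k=2n-1$, the choices $(n,n-1)$, $(n-1,n)$ and $(n,n)$ give
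$$L^{n+1}\varepsilon N^nB\ge c,\qquad L^{n+1}\varepsilon N^nA\ge c,\qquad L^n\varepsilon N^{n-1}\ge cAB .$$
Multiplying these, we get $L^{3n+2}\varepsilon^3N^{3n-1}\ge c$. Since $n-1/3=k/2+1/6$, (21) follows. □

**Corollary 1.** *Let $k\ge2$. The least number of convex partitions of the square with which some fixed exponent greater than $k/2$ is attained for all $f\in C^\infty(\overline\Omega)$ is two if $4\nmid k$ and three if $4\mid k$. If the partitions must be independent of $f$, it is two for odd $k$ and three for even $k$.*

*Proof.* In view of Theorems 1, 2 and 4, it remains to exclude a single partition. We use an invariant, as in [8]. The form $F=\operatorname{Re}(x+iy)^k$ has nonzero discriminant. The discriminant is homogeneous of degree $2k-2$ in the coefficients, and a linear substitution $T$ multiplies it by $(\det T)^{k(k-1)}$. Hence $|F\circ T|\ge c|\det T|^{k/2}$. Taking $T$ to map the unit disc onto a translate of the John ellipse of a cell $\omega$, we see that the $L_1(\omega)$-distance from $F$ to $\Pi_k$ is at least $c|\omega|^{1+k/2}$. The sum over at most $N$ cells is at least $cN^{-k/2}$ by Jensen's inequality. □

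## 6 Sums of piecewise polynomials in higher dimensions

In $d$ variables, the piecewise linear constructions of [3] use $d$ partitions depending on $f$, or $\binom{d+1}2$ fixed ones. If any improvement of the exponent $k/d$ is enough, the number of partitions need not grow with $d$.

**Theorem 5.** *Let $d\ge2$, $k\ge1$ and $1\le p\le\infty$. There is $\gamma=\gamma(k,d)>0$ such that every $f\in W^{k+1}_p((0,1)^d)$ is approximated in $L_p$ with the order $N^{-k/d-\gamma}$ by a sum of piecewise polynomials of order $k$, with $O(N)$ convex cells in total, on*

(a) *two partitions independent of $f$, if $d\nmid k$;*

(b) *two partitions depending on $f$, if $k/d$ is an odd integer;*

(c) *three partitions independent of $f$, in all cases.*

*Proof.* Put $\rho=1/(2d(k+1))$. Choose $w\in\mathbb R^d$ with $\sum w_i=0$ and $\max|w_i|\le\rho$, such that $\alpha\cdot w\ne0$ for every multi-index $\alpha$ of order $k$ whose entries are not all equal. This excludes only finitely many hyperplanes of the space $\sum w_i=0$.

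Divide the unit cube into equal cubes of side $h\asymp N^{-1/d+\rho}$. Intersect each with a lattice of boxes with sides $N^{-1/d-w_i}$ to obtain $\Delta^{(1)}$, and with sides $N^{-1/d+w_i}$ to obtain $\Delta^{(2)}$. The boxes have volume $1/N$ and sides $O(h)$, so there are $O(N)$ cells, whichever orthonormal frame is used in each cube.

By (1) we may replace $f$ on each cube by a polynomial of degree $k$, with error of order $h^{k+1}\asymp N^{-k/d-1/(2d)}$ and with coefficients bounded as in the proof of Theorem 1. On the better of the two partitions, a monomial $x^\alpha$ of degree $k$ is approximated within $CN^{-k/d-|\alpha\cdot w|}$. This proves (a).

If $k=ld$, the monomial $(x_1\cdots x_d)^l$ remains. For odd $l$, turning the first two axes through a right angle reverses the sign of its coefficient, so an intermediate frame removes it. This proves (b). For (c), remove it by subtracting a multiple of $(x_1+\dots+x_d)^k$. A third partition with $\lceil N^{d\rho}\rceil$ parallel slabs in each cube approximates this function within $CN^{-k/d-k(d-1)\rho}$. □

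For $d=2$ and $k\ge2$ these numbers of partitions are minimal by Corollary 1. We do not know whether three are necessary when $d\ge3$ and $2d\mid k$. In the plane, the saturation exponent of freely chosen pairs for odd $k$ remains open, as does the need for the logarithms in (10) and (21).
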